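\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Recurrent Kernels meet the Hyperbolic Cosine:\\
A Short Convergence Proof for Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reservoir Computing, a random recurrent network turns a time series into a vector of $N$ features. Dong, Ohana, Rafayelyan and Krzakala proved that inner products of these vectors approach a deterministic Recurrent Kernel at rate $O(1/\sqrt N)$, by applying Bernstein's inequality at every time step and taking a union bound. We give a simpler proof, which follows the hyperbolic cosine of the error. It has three advantages: a) It quotes no concentration theorem, and needs only convexity and one application of Markov's inequality. b) It has no union bound, so the failure probability does not grow with time. c) It recovers the original theorem under the same assumptions, with a smaller error bound.
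\end{abstract}

\section{Introduction}

Wide neural networks with random weights are often best understood through the kernels they approximate. Reservoir Computing (RC) is a natural setting for this point of view, since its recurrent weights are random and never trained \cite{jaeger}. Each update is a Random Feature map \cite{rahimi}, and an infinitely wide reservoir is described by a Recurrent Kernel (RK) \cite{hermans}.

A finite reservoir makes a sampling error at each step, which is then carried through all later steps. Dong, Ohana, Rafayelyan and Krzakala \cite[Theorem 1]{dong} bounded the accumulated error for bounded activations, Lipschitz kernels and resampled weights. They control each sampling error with Bernstein's inequality, and run an induction that tracks both the error and the failure probability. Later studies of stability \cite{stability} and of other reservoir topologies \cite{dinverno} assess convergence numerically, and we know of no other published proof of this theorem. Related results concern different models: tail bounds \cite{daniely} and variance bounds \cite{takhanov} for feedforward networks, and a kernel limit for linear reservoirs with fixed weights \cite{malacarne}.

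In this work, we propagate one expectation through time and convert it into a probability only at the end. The tools are known. Pinelis \cite{pinelis} used the hyperbolic cosine to bound martingales. Altschuler and Talwar \cite{altschuler} analyzed noisy contractions with a rotation-invariant moment generating function, which is the hyperbolic cosine in dimension one. The closest work is that of Liu, Jafarpour and Chen \cite[Theorem 1]{liu}, who used this function to compare a noisy Lipschitz recursion with its noiseless version. Our Eq.~\eqref{eq:step} is a scalar form of their recursion, and the sum of squares in our bound already appears in theirs. The chord argument that we use goes back to Hoeffding \cite{hoeffding} and Azuma \cite{azuma}.

\paragraph{Main contributions ---} We show that these ideas reduce the convergence theorem of \cite{dong} to a single elementary inequality, applied once per neuron. The resulting proof takes half a page and uses none of the cited results as a black box.

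The simplification also strengthens the statement. The failure probability $2(t+1)\delta$ becomes $2\delta$, the term of order $1/N$ disappears, and the contributions of the time steps add in squares. The same proof covers the translation-invariant theorem of \cite{dong}.

\section{Reservoir Computing and Recurrent Kernels}

We work in the model of \cite{dong} and keep its notation.

\textbf{Reservoir Computing.} Two fixed input sequences $i^{(t)}, j^{(t)} \in \mathbb{R}^d$ drive two states $x^{(t)}, y^{(t)} \in \mathbb{R}^N$, starting from $x^{(0)} = y^{(0)} = 0$. With the concatenations $u^{(t)} = [x^{(t)}, i^{(t)}]$ and $v^{(t)} = [y^{(t)}, j^{(t)}]$, the update is:
\begin{equation}
\label{eq:rc}
x^{(t+1)} = \frac{1}{\sqrt N} f\big(W^{(t)} u^{(t)}\big),
\qquad
y^{(t+1)} = \frac{1}{\sqrt N} f\big(W^{(t)} v^{(t)}\big).
\end{equation}
The activation $f$ acts on each coordinate. The matrix $W^{(t)} = [W_r^{(t)}, W_i^{(t)}]$ has independent centered Gaussian entries, of variance $\sigma_r^2$ in the first block and $\sigma_i^2$ in the second. We only use that its rows $w_1^{(t)}, \ldots, w_N^{(t)}$ are i.i.d.

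\textbf{Random Features.} By Eq.~\eqref{eq:rc}, the inner product of the new states is an average over neurons:
\begin{equation}
\label{eq:average}
\langle x^{(t+1)}, y^{(t+1)} \rangle = \frac1N \sum_{n=1}^N Z_n,
\qquad
Z_n = f\big(\langle w_n^{(t)}, u^{(t)} \rangle\big)\, f\big(\langle w_n^{(t)}, v^{(t)} \rangle\big).
\end{equation}
The kernel is the mean of such a product over a fresh row $w$, with the states held fixed. The rotation-invariant \textbf{(RI)} case is the one where this mean has the form:
\begin{equation}
\label{eq:ri}
\E_w\Big[ f\big(\langle w, u^{(t)} \rangle\big)\, f\big(\langle w, v^{(t)} \rangle\big) \Big]
= k\big(\sigma_r^2 \langle x^{(t)}, y^{(t)} \rangle + l^{(t)}\big),
\qquad
l^{(t)} = \sigma_i^2 \langle i^{(t)}, j^{(t)} \rangle.
\end{equation}

\textbf{The Recurrent Kernel limit.} Replacing every average by its mean gives a deterministic sequence:
\begin{equation}
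\label{eq:rk}
k_0 = 0, \qquad k_{t+1} = k\big(\sigma_r^2 k_t + l^{(t)}\big).
\end{equation}
Here $k_{t+1}$ abbreviates the quantity written $k_{t+1}(l^{(t)}, \ldots, l^{(0)})$ in \cite{dong}.

\section{Convergence theorem and comparison of proofs}

\subsection{Convergence rates}
\label{subsec:rates}

The three assumptions are those of \cite{dong}:
\begin{itemize}
\item The function $k$ is $L$-Lipschitz.
\item The weights are resampled, i.e.\ $W^{(0)}, W^{(1)}, \ldots$ are independent.
\item Almost surely, all values of $f$ in Eq.~\eqref{eq:rc} lie in $[-\kappa, \kappa]$, for a constant $\kappa > 0$.
\end{itemize}

\begin{theorem}[Rotation-invariant kernels]
\label{thm:ri}
Under these assumptions, let $k_t$ be the RI Recurrent Kernel of Eq.~\eqref{eq:rk} and set $\Lambda = \sigma_r^2 L$. For every $t \geq 0$ and $0 < \delta < 1$, with probability at least $1 - 2\delta$:
\begin{align}
\label{eq:new}
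\big| \langle x^{(t+1)}, y^{(t+1)} \rangle - k_{t+1} \big|
&\leq \sqrt{1 + \Lambda^2 + \cdots + \Lambda^{2t}}\;\, 2\kappa^2 \sqrt{\frac{2 \log\frac1\delta}{N}} \\
\label{eq:old}
&\leq (1 + \Lambda + \cdots + \Lambda^t)\, \Theta(N),
\end{align}
where $\Theta(N) = \frac{4\kappa^2 \log\frac1\delta}{3N} + 2\kappa^2 \sqrt{\frac{2\log\frac1\delta}{N}}$.
\end{theorem}

The sum in Eq.~\eqref{eq:old} equals $\frac{1-\Lambda^{t+1}}{1-\Lambda}$ if $\Lambda \neq 1$ and $t+1$ if $\Lambda = 1$. Theorem~1 of \cite{dong} asserts this bound with probability at least $1 - 2(t+1)\delta$, and says nothing when $\delta \geq 1$. It is therefore contained in the statement above.

\begin{proof}
We start from an inequality in one variable.

\begin{proposition}
\label{prop:chord}
If $\E X = 0$ and $|X| \leq b$ almost surely, then $\E \cosh(a + X) \leq e^{b^2/2} \cosh a$ for every $a \in \mathbb{R}$.
\end{proposition}

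Indeed, on $[-b, b]$ the convex function $z \mapsto \cosh(a+z)$ lies below its chord. The chord is affine, so its expectation at $X$ is its value at $0$:
\[
\E \cosh(a + X) \leq \frac{\cosh(a-b) + \cosh(a+b)}{2} = \cosh b \, \cosh a \leq e^{b^2/2} \cosh a.
\]
The last step compares power series, using $(2m)! \geq 2^m m!$. This proves the Proposition.

Now let $\eps_t = \langle x^{(t)}, y^{(t)} \rangle - k_t$, so that $\eps_0 = 0$. Condition on $W^{(0)}, \ldots, W^{(t-1)}$, which fixes $x^{(t)}$ and $y^{(t)}$, and write $\E_t$ for the conditional expectation. By Eq.~\eqref{eq:average}--\eqref{eq:rk}, we have $\eps_{t+1} = a_t + X_1 + \cdots + X_N$, where:
\begin{equation}
\label{eq:split}
a_t = k\big(\sigma_r^2 \langle x^{(t)}, y^{(t)} \rangle + l^{(t)}\big) - k\big(\sigma_r^2 k_t + l^{(t)}\big),
\qquad
X_n = \frac{Z_n - \E_t Z_n}{N}.
\end{equation}
Under the conditioning, $a_t$ is a constant with $|a_t| \leq \Lambda |\eps_t|$, and the $X_n$ are independent and centered, with $|X_n| \leq 2\kappa^2/N$. For $\lambda \geq 0$, we integrate out $\lambda X_1, \ldots, \lambda X_N$ one at a time by Proposition~\ref{prop:chord}, and then use that $\cosh z$ increases with $|z|$:
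\begin{equation}
\label{eq:step}
\E_t \cosh(\lambda \eps_{t+1})
\leq e^{2\kappa^4 \lambda^2 / N} \cosh(\lambda a_t)
\leq e^{2\kappa^4 \lambda^2 / N} \cosh(\Lambda \lambda \eps_t).
\end{equation}
Taking expectations and iterating down to $\eps_0 = 0$, with parameters $\lambda, \Lambda\lambda, \ldots, \Lambda^t \lambda$, gives:
\begin{equation}
\label{eq:mgf}
\E \cosh(\lambda \eps_{t+1}) \leq e^{s \lambda^2 / 2},
\qquad
s = \frac{4\kappa^4}{N} \big(1 + \Lambda^2 + \cdots + \Lambda^{2t}\big).
\end{equation}
Choose $\lambda = \sqrt{2 \log(1/\delta) / s}$, so that $s\lambda$ is the right-hand side of Eq.~\eqref{eq:new}. Since $\cosh z \geq e^{|z|}/2$, Markov's inequality yields:
\begin{equation}
\label{eq:markov}
\mathbb{P}\big(|\eps_{t+1}| > s\lambda\big)
\leq 2 e^{-s\lambda^2}\, \E \cosh(\lambda \eps_{t+1})
\leq 2 e^{-s\lambda^2/2} = 2\delta.
\end{equation}
This is Eq.~\eqref{eq:new}. Eq.~\eqref{eq:old} follows from $1 + \Lambda^2 + \cdots + \Lambda^{2t} \leq (1 + \Lambda + \cdots + \Lambda^t)^2$.
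\end{proof}

Translation-invariant kernels are treated in Appendix~\ref{app:ti}.

\subsection{What has been simplified?}

Table~\ref{table:proofs} compares the argument with the original one, and with its natural shortening in which Hoeffding's inequality replaces Bernstein's.

\textbf{Concentration.} At $t = 0$, the theorem is already an exponential tail bound for an average of $N$ bounded variables. Both step-by-step arguments import such a bound and build the recurrence on top of it. Our whole proof has the shape of the usual proof of the Azuma--Hoeffding inequality alone: a chord, a product, and Markov's inequality. The recurrence adds only the second inequality of Eq.~\eqref{eq:step}.

\textbf{Propagation.} The Lipschitz assumption controls the size of $a_t$ but not its sign, so it does not compare $e^{\lambda a_t}$ with $e^{\Lambda\lambda\eps_t}$. The step-by-step arguments pass to a two-sided tail bound at every time, and must then add up the failure probabilities. The hyperbolic cosine absorbs centered noise as the exponential does, and it ignores signs. No intermediate event has to be defined.

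\textbf{General recursions.} The proof in \cite{liu} is designed for arbitrary dimension. It takes sub-Gaussian noise as a hypothesis, averages over a sphere, rescales the dynamics to Lipschitz constant $1$, and concludes with a random rotation and a quoted norm inequality for sub-Gaussian vectors. Here the noise is handled by Proposition~\ref{prop:chord} and the tail by Eq.~\eqref{eq:markov}, and the other steps are not needed.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
 & Proof of \cite{dong} & Same, with Hoeffding & This work \\
\hline
Concentration theorem quoted & Bernstein & Hoeffding & none \\
Two-sided tail estimates & $t+1$ & $t+1$ & $1$ \\
Union bound & yes & yes & no \\
\hline
Failure probability & $2(t+1)\delta$ & $2(t+1)\delta$ & $2\delta$ \\
Growth of the error & $\sum_{m=0}^t \Lambda^m$ & $\sum_{m=0}^t \Lambda^m$ & $\big(\sum_{m=0}^t \Lambda^{2m}\big)^{1/2}$
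\end{tabular}
\caption{Ingredients (top) and conclusions (bottom) of three proofs. At a fixed confidence level, Eq.~\eqref{eq:new} stays bounded in $t$ when $\Lambda < 1$ and grows like $\sqrt{t+1}$ when $\Lambda = 1$.}
\label{table:proofs}
\end{table}

\section{Conclusion}

We derived the convergence of Reservoir Computing to its Recurrent Kernel from one convexity inequality for the hyperbolic cosine. This removes Bernstein's inequality and the union bound from the proof in \cite{dong}, together with the losses they cause. The assumptions are unchanged. In particular, resampling is what makes the $X_n$ independent and centered, and we make no claim about fixed or structured weights.

\appendix

\section{Translation-invariant kernels}
\label{app:ti}

The translation-invariant \textbf{(TI)} case of \cite{dong} uses Random Fourier Features. In Eq.~\eqref{eq:rc}, each of the $N$ rows now produces two coordinates through $f = [\cos, \sin]$. Thus $\kappa = 1$, and the states are unit vectors of $\mathbb{R}^{2N}$ for $t \geq 1$. The inner product $\langle x^{(t+1)}, y^{(t+1)} \rangle$ is the average of the variables:
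\begin{equation}
\label{eq:ti}
Z_n = \cos \langle w_n^{(t)}, u^{(t)} - v^{(t)} \rangle,
\qquad \text{with} \quad
\E_t Z_n = k\big(\sigma_r^2 \|x^{(t)} - y^{(t)}\|^2 + \Delta^{(t)}\big),
\end{equation}
where $\Delta^{(t)} = \sigma_i^2 \|i^{(t)} - j^{(t)}\|^2$. The corresponding Recurrent Kernel is:
\begin{equation}
\label{eq:rkti}
k_1 = k\big(\Delta^{(0)}\big),
\qquad
k_{t+1} = k\big(\sigma_r^2 (2 - 2k_t) + \Delta^{(t)}\big) \quad \text{for } t \geq 1.
\end{equation}
The next statement contains Theorem~2 of \cite{dong}.

\begin{theorem}[Translation-invariant kernels]
Under the assumptions of Section~\ref{subsec:rates}, the conclusion of Theorem~\ref{thm:ri} holds for the TI Recurrent Kernel of Eq.~\eqref{eq:rkti}, with $\Lambda = 2\sigma_r^2 L$.
\end{theorem}

\begin{proof}
Set $k_0 = 0$ and define $\eps_t$ and $X_n$ as before. Then $\eps_{t+1} = a_t + X_1 + \cdots + X_N$ with $a_t = \E_t Z_1 - k_{t+1}$, and the $X_n$ are conditionally independent, centered and bounded by $2\kappa^2/N$. We have $a_0 = 0$ because $x^{(0)} = y^{(0)}$. For $t \geq 1$, we have $\|x^{(t)} - y^{(t)}\|^2 = 2 - 2\langle x^{(t)}, y^{(t)} \rangle$, so Eq.~\eqref{eq:ti} and \eqref{eq:rkti} give $|a_t| \leq 2\sigma_r^2 L |\eps_t|$. Hence $|a_t| \leq \Lambda |\eps_t|$ for all $t \geq 0$, and Eq.~\eqref{eq:step}--\eqref{eq:markov} apply unchanged.
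\end{proof}

\end{document}
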